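# A centerpoint theorem for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every distribution on $\mathbb R^J$ has a point of halfspace depth at least $1/(J+1)$. We prove a counterpart of this theorem for real-valued random functions on $[0,1]$ with square-integrable paths. For every such distribution and every $\varepsilon\in(0,1/2]$, there is a curve whose values at $J$ time points have halfspace depth at least $\varepsilon$ in the corresponding marginal, outside a set of $J$-tuples of measure at most $CJ(J-1)\varepsilon$. The same curve serves all $J$. The constant $C$ is large but absolute, and no moment, symmetry or smoothness condition is needed. The bound is optimal up to the value of $C$. Consequently, the worst-case maximal $J$th order integrated depth is of exact order $J^{-2}$. For $J\ge2$, we also determine the order for all moments $k\le-1$, and show that no positive universal bound holds for the infimal depth.

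**Keywords:** centerpoint theorem; data depth; functional data analysis; halfspace depth; integrated depths; robustness

## 1. Introduction

A depth function is meant to order a sample space around a center, so one of the first things to ask is whether a center exists. For the halfspace depth of Tukey [22], the answer is the centerpoint theorem of Rado [20]: every distribution on $\mathbb R^J$ has a point of depth at least $1/(J+1)$. The theorem needs no assumptions, and it is the source of the distribution-free robustness of the halfspace median (Donoho and Gasko [8]). Guarantees of this kind are still being established for new multivariate depths, most recently by Molchanov and Nagy [16].

Rado's bound is sharp, so in a function space the halfspace depth can vanish identically. Even for standard models it vanishes at almost every observation, as shown by Dutta, Ghosh and Chaudhuri [9], Kuelbs and Zinn [14] and Chakraborty and Chaudhuri [4]. One remedy is to regularize the set of admissible projections (Yeon, Dai and López-Pintado [24], Bočinec, Nagy and Yeon [2]). An older one, due to Fraiman and Muniz [12], is to average univariate depths over time. That average is maximized by the pointwise median (Chakraborty and Chaudhuri [5]), but it ignores all dependence between time points, and hence the shape of the curves.

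To take shape into account, Nagy, Gijbels and Hlubinka [18] averaged the depth of $J$-variate marginals. Nagy, Helander, Van Bever, Viitasaari and Ilmonen [19] proposed to study the whole distribution of these cross-sectional depths, and summarized it by the $J$th order $k$th moment integrated depths $FD_J^k$. They proved that, for finite $k$, these depths can be estimated uniformly well under every distribution. Such a statement bounds an absolute error. It leaves open whether the depth being estimated can itself be arbitrarily close to zero at all curves. Rado's theorem does not settle this, since it gives a separate point for each $J$-tuple of times, and those points need not lie on one curve.

We show that one curve can always be made deep in most of the marginals, and we find the optimal trade-off between its depth and the proportion of exceptions, up to an absolute constant. It follows that $\sup_xFD_J^k(x;P)$ has a positive lower bound independent of $P$, for every $J$ and every finite $k$. For $k=1$, Rado's order $J^{-1}$ is replaced by $J^{-2}$. To our knowledge, no positive universal bound was known for any $J\ge2$.

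Two lines of work in discrete geometry are related. The no-dimension centerpoint theorem of Adiprasito, Bárány, Mustafa and Terpai [1] replaces the point by a ball whose radius is proportional to the diameter of the data. The results of Klartag [13] and Magazinov and Pór [15] give a deep point in one favourably chosen projection. In our problem the projections are prescribed, one object must serve most of them, and no metric error is allowed.

Section 2 presents an example in which the usual functional centers fail. Section 3 states the main results, and Section 4 draws a consequence for contaminated data. Section 5 discusses limitations and open problems. The proofs are in the Appendix.

## 2. Motivating example

Let $U$ be uniform on $[0,1]$, let $M>0$, and let $P^M$ be the distribution of
$$X(t)=\exp(-U\,r(t)),\qquad r(t)=e^{M(1+t)},\qquad t\in[0,1]. \tag{2.1}$$
The paths are analytic, take values in $(0,1]$, and never cross. The natural center appears to be the path with $U=1/2$, which is also the pointwise median.

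However, for $s<t$ the vector $(X(s),X(t))$ has an atomless distribution on a strictly convex arc. Every point of that arc has halfspace depth zero. Thus the pointwise median, like every other sample path, has integrated depth zero for all $J\ge2$. The mean curve does little better. Since $\mathbb EX(t)\ge1/(2r(t))$, its univariate depth is at most $\log(2r(t))/r(t)$, which tends to zero as $M\to\infty$.

To see what a deep curve must look like, write it as $x(t)=\exp(-\phi(t)r(t))$ with $\phi(t)\in[0,1]$. We show in Section A.2 that the depth of $(x(s),x(t))$ is at most $|\phi(s)-\phi(t)|+o(1)$ as $M\to\infty$. A deep curve must therefore pass through different quantile levels at different times. Among $J$ independently drawn levels, two are typically within a distance of order $J^{-2}$. Our main theorem says that, up to constants, no distribution is worse than this one.

## 3. Functional centerpoints

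We use the setting of [19]. The notation $X\sim P\in\mathcal P(L^2([0,1]))$ means that $X$ is a jointly measurable real-valued process with square-integrable paths. For $\mathbf t=(t_1,\dots,t_J)\in[0,1]^J$, put $x(\mathbf t)=(x(t_1),\dots,x(t_J))^\top$ and let $P_{\mathbf t}$ be the distribution of $X(\mathbf t)$. Lebesgue measure on $[0,1]^J$ is denoted by $\lambda_J$. The halfspace depth $D(y;P_{\mathbf t})$ is the infimum of $P_{\mathbf t}(H)$ over the closed halfspaces $H$ containing $y$. For its measurability, see Nagy [17].

**Definition 1** (Nagy et al. [19])**.** For $J\ge1$ and $1\le|k|<\infty$, let
$$FD_J^k(x;P)=\Big(\int_{[0,1]^J}\big(D(x(\mathbf t);P_{\mathbf t})+1/2\big)^k\,d\mathbf t\Big)^{1/k}-1/2 .$$
The cases $k=\pm\infty$ are defined as limits.

The depth is nondecreasing in $k$. The choice $k=1$ gives the average of the cross-sectional depths, and $k=-\infty$ gives their essential infimum, the infimal depth.

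### 3.1. Existence of deep curves

The main result controls the lower tail of the distribution of the cross-sectional depths.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $P\in\mathcal P(L^2([0,1]))$ and $\varepsilon\in(0,1/2]$, there exists $x\in L^2([0,1])$ such that*
$$\lambda_J\{\mathbf t: D(x(\mathbf t);P_{\mathbf t})<\varepsilon\}\le C\,J(J-1)\,\varepsilon\qquad\text{for all }J=1,2,\dots \tag{3.1}$$

We call such a curve an *$\varepsilon$-centerpoint* of $P$. The next result shows that the dependence on both $J$ and $\varepsilon$ is optimal.

**Theorem 2.** *For the distributions in (2.1), all $J\ge2$ and all $\varepsilon\in(0,1]$,*
$$\limsup_{M\to\infty}\ \sup_{x\in L^2([0,1])}\lambda_J\{\mathbf t: D(x(\mathbf t);P^M_{\mathbf t})\ge\varepsilon\}\le e^{-J(J-1)\varepsilon/4}.$$

The smallest exceptional measure that can be guaranteed for all $P$ is therefore of order $\min\{1,J(J-1)\varepsilon\}$.

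The centerpoint is built as a corrected weighted mean. We first shrink the curves that are outlying at many times, and impute the isolated outlying values of the remaining ones. Outlyingness is judged on a random set of about $1/\varepsilon$ times, relative to the second moments of the modified data, so this step is a fixed-point problem. We then show that on most $J$-tuples the imputed values can be traded for a reweighting of the true ones. The effect of each single time point is corrected exactly. The main remaining error comes from pairs of time points, which accounts for the factor $J^2\varepsilon$.

Several ingredients have precedents. Self-consistent rescaling appears in Tyler [23] and Forster [11], and our weights are closest to the leverage-reducing reweighting of Cohen et al. [6]. Flagging and imputing single entries is familiar from cellwise robust statistics (Rousseeuw and Van den Bossche [21]). The reweighting resembles calibration in survey sampling (Deville and Särndal [7]). Example (2.1) is a functional version of the stretched point sets of Bukh, Matoušek and Nivasch [3].

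### 3.2. The maximal integrated depth

The analogue of Rado's constant for $FD_J^k$ is
$$\gamma(J,k)=\inf_{P\in\mathcal P(L^2([0,1]))}\ \sup_{x\in L^2([0,1])}FD_J^k(x;P).$$
The pointwise median gives $\gamma(1,k)=1/2$. Below, $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3.** *Let $J\ge2$.*

*(i) For $1\le k\le1+J^2/64$, we have $\gamma(J,k)\asymp J^{-2}$. The lower bound holds for all $k\ge1$.*

*(ii) For $-\infty<k\le-1$, we have*
$$\gamma(J,k)\asymp\frac1{|k|}\log\Big(1+\frac{|k|}{J^2}\Big).$$

*(iii) $\gamma(J,-\infty)=0$.*

Negative moments were introduced in [19] to make the depth more sensitive to local departures. By (ii), the order of the guarantee is unaffected as long as $|k|\le J^2$. Beyond that it decays, and it disappears in the infimal limit.

## 4. Robust centers that respect shape

The pointwise median resists contamination, but it can lose a property shared by all the curves. For instance, the median of the three linear functions $0$, $t$ and $1-t$ is $\min\{t,1-t\}$, which violates convexity on three quarters of all triples of times. The mean keeps such properties, but it is not robust. Centerpoints achieve both aims, up to a small set of tuples.

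**Corollary 4.** *Let $P,P'\in\mathcal P(L^2([0,1]))$ and $0<\delta\le1/4$. Let $x$ be a $2\delta$-centerpoint of $(1-\delta)P+\delta P'$. Then for every $J$, outside a set of $\mathbf t$ of measure at most $2CJ(J-1)\delta$, the vector $x(\mathbf t)$ belongs to every closed convex set $K\subset\mathbb R^J$ with $P_{\mathbf t}(K)>1-\delta$.*

For $J=1$, this keeps $x$ between the pointwise $\delta$- and $(1-\delta)$-quantiles of $P$ almost everywhere, whatever $P'$ is. For $J=2$ it covers monotonicity and Lipschitz bounds, and for $J=3$ it covers convexity. For general $J$, it covers the linear relations satisfied by paths in an affine space of dimension less than $J$. None of these constraints needs to be known in advance.

## 5. Discussion and future prospects

The results identify orders of magnitude. The constant $C$ produced by the proof is far too large for numerical use, and the value of $\gamma(2,1)$ is unknown. The proof relies on Brouwer's theorem and gives no efficient algorithm. We do not claim that the centerpoint is continuous, or that the supremum defining $\gamma(J,k)$ is attained.

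The curve in Theorem 1 depends on $\varepsilon$. It is open whether one curve can satisfy (3.1) at all levels. Two further questions are the order of $\gamma(J,k)$ for $k$ much larger than $J^2$, and the extension to vector-valued curves.

## Appendix

### A.1. Proof of Theorem 1

The core of the proof is the following finite statement, whose constants do not depend on the dimension $N$. It is proved in Parts I–V. Part VI derives Theorem 1 from it.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $N\ge n\ge1$ be integers, and let $X\sim P$ be a random vector in $\mathbb R^N$ with finitely many values. Then there is $x\in\mathbb R^N$ such that, for every $J$,*
$$\mathbb P\big(D(x(T);P_T)<c_0/n\big)\le C_0J^2/n,$$
*where $T$ is uniform on $\{1,\dots,N\}^J$.*

We may restrict attention to $J\le\sqrt n/48$, since the claim is otherwise trivial for $C_0\ge48^2$. Set
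$$\beta=\frac1{160},\qquad \alpha=\frac{\beta^2}{16},\qquad \rho=\frac{\alpha^3}{10n},\qquad a=\sqrt{\alpha/\rho}.$$
We will obtain the depth $\beta^2\rho$, so $c_0=\beta^2\alpha^3/10$. The symbol $\lesssim$ hides absolute constants.

Call $1,\dots,N$ *times*. Add a coordinate $X(0)=1$, and put $I=\{0,\dots,N\}$. Let $S=(s_1,\dots,s_n)$ consist of independent uniform times, and let $T=(s_1,\dots,s_J)$. Let $S'$ be an independent copy of $S$, and let $s$ denote a single uniform time. In Parts I–V, $\mathbb P$ and $\mathbb E$ refer only to these random times, and $\mathbb E_t$ is expectation given $s_1=t$. Integrals over the data are written with a measure $\mu$. Tuples of times are also treated as sets.

For a set $A$ of times, let $\mathbb R_A$ consist of the vectors in $\mathbb R^I$ that vanish outside $A\cup\{0\}$. A positive definite matrix $\Sigma$ indexed by $I$ defines the seminorms
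$$\|z\|_A=\max\{u^\top z: u\in\mathbb R_A,\ u^\top\Sigma u\le1\},$$
which increase with $A$. For a time $t$, the Schur complement formula gives
$$\|z\|_{A\cup t}^2=\|z\|_{A\setminus t}^2+(z(t)-m_A)^2/v_A^2. \tag{A.1}$$
Here $m_A$ and $v_A^2$ are the conditional mean and variance of coordinate $t$ of an $N(0,\Sigma)$ vector, given that its coordinates in $(A\cup\{0\})\setminus\{t\}$ agree with those of $z$. Neither depends on $z(t)$.

#### Part I: Shrinking and imputing

**Lemma 1.** *Let $\eta\in(0,1]$, and let $b\ge1$ bound the absolute values of the coordinates of $X$. On a probability space $(\Omega,\mu)$ carrying $X$, there exist a weight $w:\Omega\to(0,1]$ with $\int w\,d\mu\ge1/2$, a bounded map $Y:\Omega\to\mathbb R^I$, sets $R_t\subset\Omega$ and numbers $\tau_t\ge0$, with $R_0=\emptyset$ and $\tau_0=0$, that have the following properties. Put*
$$Z=wX,\qquad \sigma_t^2=\rho\tau_t^2+\eta,\qquad \Sigma=\int YY^\top d\mu+\operatorname{diag}(\sigma_t^2). \tag{A.2}$$
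*Then $\Sigma_{tt}\le8b^2$ for all $t\in I$, and:*

*(a) $Y(t)=Z(t)$ off $R_t$, and $|Z(t)-Y(t)|>\tau_t$ on $R_t$. Also $\mu(R_t)\le\rho$, with equality if $\tau_t>0$.*

*(b) $\mathbb P(\omega\in R_s)\le1/n$ for every $\omega$.*

*(c) For every $\omega$ and every time $t$, with probability at least $1-4\alpha$,*
$$\omega\notin\bigcup_{i\le n}R_{s_i}\qquad\text{and}\qquad\|Y(\omega)\|_{S\cup t}^2\le 9/\rho .$$
*If $\omega\in R_t$, then $9/\rho$ can be replaced by $2\alpha/\rho$.*

*Proof.* Let $\Omega$ carry $X$ and an independent variable $U$, uniform on $[1/2,1]$. For a bounded random variable $V$, write $\mathsf Q_p(V)=\min\{v:\Pr(V>v)\le p\}$. This is 1-Lipschitz in $V$ for the supremum norm. If $V$ takes finitely many values, then $\Pr(V\ge\mathsf Q_p(V))>p$.

We start from an arbitrary $\Sigma$ in the compact convex set
$$\mathcal C=\{\Sigma:\ \Sigma\succeq\eta\,\mathrm{Id},\ \Sigma_{tt}\le8b^2\text{ for all }t\},$$
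construct all the objects from it, and then take a fixed point.

*Weights.* For each value of $X$, set
$$w=\min\{1,\ a/\mathsf Q_{\alpha^2}(\|X\|_{S\cup S'})\},$$
where the quantile is taken over the times. Then
$$\mathbb P(\|Z\|_{S\cup S'}>a)\le\alpha^2,\qquad\text{and}\qquad \mathbb P(\|Z\|_{S\cup S'}\ge a)>\alpha^2\ \text{ if }w<1. \tag{A.3}$$

*Imputed values.* Fix a value of $Z$ and a time $t$. In the notation of (A.1), let $\mathcal I_A=[m_A-av_A,\ m_A+av_A]$. Suppose that $\|Z\|_{S\cup S'}\le a$. Replacing $Z(t)$ by $m_{S\cup S'}$ gives a vector whose seminorm on $S\cup S'\cup t$ is at most $a$. By (A.1), $m_{S\cup S'}$ then lies in both $\mathcal I_S$ and $\mathcal I_{S'}$. Hence these two independent intervals are disjoint with probability at most $\alpha^2$. It follows that
$$\ell_-:=\mathsf Q_\alpha(m_S-av_S)\ \le\ -\mathsf Q_\alpha(-m_S-av_S)=:\ell_+,$$
since otherwise they would be disjoint with probability greater than $\alpha^2$. Let $y(t)$ be the point of $[\ell_-,\ell_+]$ nearest to $Z(t)$, and put $y(0)=Z(0)$. Then $\mathbb P(y(t)\notin\mathcal I_S)\le2\alpha$.

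Let $\mathcal F=\{t:y(t)\ne Z(t)\}$. For $t\in\mathcal F$ we have $\mathbb P(Z(t)\notin\mathcal I_S)>\alpha$, and so $\mathbb P(\|Z\|_{S\cup t}>a)>\alpha$. Conditioning on $S'$ in (A.3) gives $\mathbb P(S'\cap\mathcal F\ne\emptyset)\le\alpha$. In particular,
$$n|\mathcal F|/N\le-\log(1-\alpha)\le1.$$
For each $t$, with probability at least $1-4\alpha$, we have simultaneously $S\cap\mathcal F=\emptyset$, $\|Z\|_S\le a$ and $y(t)\in\mathcal I_S$. On this event, (A.1) yields
$$S\cap\mathcal F=\emptyset\qquad\text{and}\qquad\|y\|_{S\cup t}^2\le2a^2. \tag{A.4}$$
Since the event is nonempty, $y(t)^2\le2a^2\Sigma_{tt}$.

*Which values are replaced.* Put $\delta_t=Z(t)-y(t)$ and
$$\tau_t=\mathsf Q_\rho(U|\delta_t|),\qquad R_t=\{U|\delta_t|>\tau_t\},\qquad Y(t)=Z(t)-\delta_t1_{R_t},$$
where the quantile is now taken under $\mu$. Property (a) holds because $U|\delta_t|$ has no atom except possibly at zero. Property (b) holds because $\omega\in R_t$ implies $t\in\mathcal F$.

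*Fixed point.* Let $\Sigma'$ be the right-hand side of the last formula in (A.2). The quantities $w$, $y$ and $\tau_t$ are continuous in $\Sigma$. When $\delta_t\ne0$, the event $U|\delta_t|=\tau_t$ is null. Bounded convergence therefore shows that $\Sigma\mapsto\Sigma'$ is continuous. Moreover,
$$\Sigma'_{tt}\le b^2+2\rho a^2\Sigma_{tt}+\rho(2b^2+4a^2\Sigma_{tt})+\eta\le4b^2+6\alpha\Sigma_{tt}\le8b^2 .$$
So $\Sigma'\in\mathcal C$, and Brouwer's theorem provides a $\Sigma$ satisfying (A.2).

It remains to check (c) and the bound on $w$. Work on the event (A.4). If $\omega\in R_t$, then $Y=y$ on $S\cup\{0,t\}$, which gives the bound $2a^2=2\alpha/\rho$. Otherwise, $Y$ and $y$ differ on this set only at $t$, and by at most $2\tau_t$. Since $u^\top\Sigma u\ge\rho\tau_t^2u_t^2$, we get
$$\|Y\|_{S\cup t}\le\sqrt2\,a+2\rho^{-1/2}\le3\rho^{-1/2}.$$

Finally, $\int\|Y\|_A^2\,d\mu\le|A|+1$, because $\int YY^\top d\mu\preceq\Sigma$. By (A.3), (a) and Markov's inequality,
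$$\alpha^2\mu(w<1)\le2n\rho+(2n+1)/a^2\le5n\rho/\alpha=\alpha^2/2 .$$
Hence $w=1$ on at least half of $\Omega$. ∎

#### Part II: Sums over random times

We use the orthogonal Hoeffding decomposition $F=\sum_{A\subset\{1,\dots,n\}}F_A$ of a function $F(S)$ with values in a Hilbert space (see Efron and Stein [10]). Conditioning on $T$ retains exactly the terms with $A\subset\{1,\dots,J\}$. If $F$ is symmetric, the retained terms of order $r$ carry a fraction $\binom Jr/\binom nr\le(J/n)^r$ of the mean square of all terms of that order. In particular,
$$\mathbb E\big\|\mathbb E[F\mid s_1]-\mathbb EF\big\|^2\le\mathbb E\|F\|^2/n. \tag{A.5}$$

The next lemma will be applied both to operators and to scalars. The subscript HS denotes the Hilbert–Schmidt norm.

**Lemma 2.** *Let $K_1,K_2,\dots$ be independent, identically distributed, centered Hilbert–Schmidt operators with $\|K_j\|\le\theta$. Suppose that $\mathbb E\|K_1^*K_2\|_{HS}^2$ and $\mathbb E\|K_1K_2^*\|_{HS}^2$ are at most $\chi$. Then*
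$$\mathbb E\Big(\big\|\textstyle\sum_{j\le J}K_j\big\|^2-\theta^2\Big)_+^2\le6J^2\chi .$$

*Proof.* The operator $\sum_jK_j^*K_j$ has the same norm as the block matrix $(K_iK_j^*)_{i,j}$, whose diagonal part has norm at most $\theta^2$. Hence
$$\Big\|\sum_jK_j\Big\|^2-\theta^2\le\Big(\sum_{i\ne j}\|K_iK_j^*\|_{HS}^2\Big)^{1/2}+\Big\|\sum_{i<j}(K_i^*K_j+K_j^*K_i)\Big\|_{HS}.$$
The first term has mean square at most $J^2\chi$. The summands in the second are uncorrelated, so its mean square is at most $2J^2\chi$. ∎

#### Part III: Most marginals are well spread

Let $\mathcal H$ be the $L^2$ space on the disjoint union of $(\Omega,\mu)$ and $I$ with counting measure. Functions on $\Omega$ are extended by zero to $I$. For $u\in\mathbb R^I$, define $f_u\in\mathcal H$ by
$$f_u(\omega)=u^\top Y(\omega)\quad(\omega\in\Omega),\qquad f_u(i)=\sigma_iu_i\quad(i\in I).$$
Then $\|f_u\|^2=u^\top\Sigma u$. Let $\Pi_A$ be the orthogonal projection onto $V_A=\{f_u:u\in\mathbb R_A\}$, and put
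$$B_A=\{\omega\in\Omega:\|Y(\omega)\|_A^2>9/\rho\}\cup\bigcup_{t\in A}R_t .$$
These sets increase with $A$, and
$$|f(\omega)|\le3\rho^{-1/2}\|f\|\qquad\text{for }f\in V_A,\ \omega\in\Omega\setminus B_A. \tag{A.6}$$
Define the operators $\Theta=1_{B_S}\Pi_S$ and $L_t=\mathbb E_t\Theta$.

**Lemma 3.** *(i) If $g$ vanishes off $R_t$, then $\mathbb E_t\|\Pi_Sg\|^2\le12\alpha\|g\|^2$.*

*(ii) $\|L_t\|\le\beta$ for every time $t$.*

*(iii) $\mathbb P(\|1_{B_T}\Pi_T\|>5\beta)\lesssim J^2/n$.*

*Proof.* (i) Let $g'$ be the restriction of $g$ to $\{\|Y\|_S^2\le2\alpha/\rho\}$. Testing against unit vectors of $V_S$ gives
$$\|\Pi_Sg'\|\le\sqrt{2\alpha/\rho}\int|g|\,d\mu\le\sqrt{2\alpha}\,\|g\|.$$
Lemma 1(c) and the monotonicity of the seminorms give $\mathbb E_t\|g-g'\|^2\le4\alpha\|g\|^2$. These two bounds imply (i).

(ii) For $\omega\notin R_t$, Lemma 1(c) gives $\mathbb E_t1_{B_S}(\omega)\le4\alpha$. Since $L_t^*g=\mathbb E_t[\Pi_S1_{B_S}g]$, we obtain
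$$\|L_t^*g\|\le\sqrt{12\alpha}\,\|1_{R_t}g\|+\sqrt{4\alpha}\,\|1_{\Omega\setminus R_t}g\|\le4\sqrt\alpha\,\|g\|=\beta\|g\|.$$

(iii) The operator $\Theta$ is a symmetric function of $S$, with $\|\Theta\|\le1$ and $\|\Theta\|_{HS}^2\le n+1\le2n$. Its Hoeffding decomposition gives
$$\mathbb E[\Theta\mid T]=\mathbb E\Theta+\sum_{j\le J}K_j+\Xi,\qquad K_j=L_{s_j}-\mathbb E\Theta,\qquad \mathbb E\|\Xi\|_{HS}^2\le2J^2/n .$$
By (ii), $\|\mathbb E\Theta\|\le\beta$ and $\|K_j\|\le2\beta$. Apply (A.5) to $\Theta g$, to $\Theta^*g$, and to $\Theta$ itself. This shows that $\mathbb EK_1^*K_1$ and $\mathbb EK_1K_1^*$ have norm at most $1/n$ and trace at most $2$. Thus
$$\mathbb E\|K_1^*K_2\|_{HS}^2=\operatorname{tr}\big((\mathbb EK_1K_1^*)^2\big)\le2/n,$$
and the same bound holds for $K_1K_2^*$.

By Lemma 2 and Markov's inequality, $\|\sum_jK_j\|\le3\beta$ and $\|\Xi\|\le\beta$ outside an event of probability $\lesssim J^2/n$. In that case $\|\mathbb E[\Theta\mid T]\|\le5\beta$. For $f\in V_T$, the function $\mathbb E[\Theta\mid T]f=\mathbb E[1_{B_S}\mid T]f$ equals $f$ on $B_T$. This proves (iii). ∎

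#### Part IV: Compensating for the imputed values

Suppose that we remove weight $g_t$ from the observations whose value at $t$ was imputed. The next lemma puts compensating weights $q_t$ on the other observations. It is essential that $q_t$ depends only on $t$, and not on the rest of the tuple.

**Lemma 4.** *Let $0\le g_t\le1_{R_t}$ for every time $t$. There are $q_t\in\mathcal H$, vanishing on $R_t$, such that the following hold with $\bar q=\mathbb Eq_s$.*

*(i) $\|q_t\|^2\le\rho$, and $|q_t|\le9\beta$ on $\Omega$.*

*(ii) $\|\bar q\|^2\le16\rho/n$. Also $\mathbb Eq_s(\omega)^2\le144/n$ for $\omega\in\Omega$, and $\mathbb Eq_s(i)^2\le16\rho/n$ for $i\in I$.*

*(iii) $\mathbb E\big\|\Pi_T\sum_{j\le J}(g_{s_j}-q_{s_j})\big\|^2\lesssim J^2\rho/n$.*

*Proof.* By Lemma 3(ii), we may define
$$c_t=(\mathrm{Id}-L_t)^{-1}g_t,\qquad q_t=\mathbb E_t\big[(1-1_{B_S})\Pi_Sc_t\big].$$
Then $q_t=0$ on $R_t$, and $c_t=g_t+L_tc_t$ implies
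$$g_t-q_t=\mathbb E_t\big[(\mathrm{Id}-\Pi_S)c_t\big]. \tag{A.7}$$

(i) We have $\|g_t\|\le\sqrt\rho$, $\|c_t\|\le2\sqrt\rho$ and $\|c_t-g_t\|\le2\beta\sqrt\rho$. Lemma 3(i) then gives $(\mathbb E_t\|\Pi_Sc_t\|^2)^{1/2}\le3\beta\sqrt\rho$. Together with (A.6), this yields both claims.

(ii) Let $\varphi$ be a real function of time with $\mathbb E\varphi(s)^2\le1$. Put
$$W=\frac1n\sum_{i\le n}\varphi(s_i)c_{s_i},\qquad \theta=(\mathbb E\|W\|^2)^{1/2}.$$
By symmetry,
$$\mathbb EW=\mathbb E[\varphi(s)g_s]+\mathbb E[1_{B_S}\Pi_SW],\qquad \mathbb E[\varphi(s)q_s]=\mathbb E[(1-1_{B_S})\Pi_SW]. \tag{A.8}$$
Apply the Cauchy–Schwarz inequality at each $\omega$. Lemma 1(b) gives $\|\mathbb E[\varphi(s)g_s]\|^2\le\rho/n$, and the bound $\mathbb P(\omega\in B_S)\le4\alpha$ gives $\|\mathbb E[1_{B_S}\Pi_SW]\|\le\beta\theta$. By independence, $\mathbb E\|W-\mathbb EW\|^2\le4\rho/n$. Hence $\theta\le3\sqrt{\rho/n}+\beta\theta$, and so $\theta\le4\sqrt{\rho/n}$.

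By (A.8) and (A.6), the function $\mathbb E[\varphi(s)q_s]$ has norm at most $4\sqrt{\rho/n}$, and is bounded by $12/\sqrt n$ on $\Omega$. Taking $\varphi=1$ gives the first claim. Optimizing over $\varphi$ at a fixed point of $\Omega$ or $I$ gives the other two.

(iii) Put $F_i=(\mathrm{Id}-\Pi_S)c_{s_i}$, and let $H_i=F_i-F_n$ for $i\le J$. Exchanging $s_i$ and $s_n$ shows that $(H_i)_A=0$ whenever $A\subset\{1,\dots,J\}\setminus\{i\}$. By (A.7),
$$\sum_{i\le J}(g_{s_i}-q_{s_i})=\sum_{i\le J}\mathbb E[H_i\mid T]+\sum_{i\le J}\mathbb E[F_n\mid s_i]-\sum_{\substack{A\subset\{1,\dots,J\}\\|A|\ge2}}\ \sum_{i\in A}(H_i)_A .$$

The first sum is orthogonal to $V_T$, because each $F_i$ is orthogonal to $V_S\supset V_T$.

For the second sum, note that $\|\mathbb EF_n\|=\|\mathbb Eg_s-\bar q\|\le5\sqrt{\rho/n}$ and that $F_n$ is symmetric in $s_1,\dots,s_{n-1}$. The mean square of the sum is therefore at most $25J^2\rho/n+4J\rho/(n-1)$.

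The third sum has mean square at most $\sum_i\sum_{A\ni i}|A|\,\mathbb E\|(H_i)_A\|^2$, with $A$ ranging over the same sets. The function $H_i$ is symmetric in the $n-2$ variables other than $s_i$ and $s_n$. Since $2J\le n$, for all $r\ge1$,
$$(r+1)\binom{J-1}r\Big/\binom{n-2}r\le(r+1)(J/n)^r\le2J/n .$$
As $\|H_i\|^2\le16\rho$, this mean square is at most $32J^2\rho/n$. ∎

#### Part V: The deep point

Write $\zeta_t=Z(t)-Y(t)$, and on $R_t$ put $\kappa_t=\tau_t/|\zeta_t|\in[0,1)$. Apply Lemma 4 with $g_t=(1-\kappa_t)1_{R_t}$. Define $\xi\in\mathbb R^I$ by
$$\xi(0)=\int w\,d\mu,\qquad \xi(t)=\int Y(t)\,d\mu+\int_{R_t}\kappa_t\zeta_t\,d\mu-\sigma_tq_t(t).$$
Then $\xi(0)\ge1/2$ and $|\xi(t)|\le3\sqrt{\Sigma_{tt}}\le9b$. The point $x$ will be a limit of $\xi/\xi(0)$ as $\eta\to0$.

*Good tuples.* Let $G=\sum_{j\le J}g_{s_j}$, $Q=\sum_{j\le J}q_{s_j}$ and $\nu=\sum_{j\le J}1_{R_{s_j}}$. Define
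$$\begin{aligned}\mathcal E_T={}&\|\Pi_T(G-Q)\|^2+Q(0)^2+\sum_{j\le J}\big(Q(s_j)-q_{s_j}(s_j)\big)^2\\&+\int\Big[\nu(\nu-1)+\nu Q^2+(|Q|-1/2)_+^2\Big]d\mu .\end{aligned}$$
We claim that $\mathbb E\mathcal E_T\lesssim J^2\rho/n$. The first two terms are covered by Lemma 4. By independence, each summand of the third term has expectation at most
$$16J\rho/n+J^2\|\bar q\|^2/N\le32J\rho/n.$$

Next, $p(\omega)=\mathbb P(\omega\in R_s)$ satisfies $p\le1/n$ and $\int p\,d\mu\le\rho$. Using $q_t=0$ on $R_t$, we get
$$\mathbb E\int\nu(\nu-1)\,d\mu\le\frac{J^2\rho}n,\qquad \mathbb E\int\nu Q^2d\mu\le J\int p\,\Big(\frac{144J}n+J^2\bar q^2\Big)d\mu\lesssim\frac{J^2\rho}n .$$

For the last term, fix $\omega$ and let $K_j=q_{s_j}(\omega)-\bar q(\omega)$. Then $|K_j|\le18\beta\le1/4$, and $J|\bar q(\omega)|\le12J/\sqrt n\le1/4$. Therefore
$$(|Q(\omega)|-1/2)_+\le2\Big(\big(\textstyle\sum_jK_j\big)^2-1/16\Big)_+ .$$
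By Lemma 2, the mean square of the left side is at most $24J^2(\mathbb Eq_s(\omega)^2)^2$. By Lemma 4, the integral of this bound is $\lesssim J^2\rho/n$. The claim follows.

Call $T$ *good* if its entries are distinct, $\|1_{B_T}\Pi_T\|\le5\beta$ and $\mathcal E_T\le\beta^2\rho$. By Lemma 3, Markov's inequality and $N\ge n$,
$$\mathbb P(T\text{ is not good})\le C_0J^2/n \tag{A.9}$$
for an absolute constant $C_0$.

*On a good tuple, $\xi$ is nearly a positive combination of the data.* Fix a good $T$ and $u\in\mathbb R_T$, and write $f=f_u$. For $t\in T$, let $R_t'=R_t\cap\{\nu=1\}$. Define a weight $\kappa\ge0$ on $\Omega$ as follows:

- on $\{\nu=0\}$, $\kappa$ is the point of $[1/2,3/2]$ nearest to $1+Q$;
- on $R_t'$, $\kappa=\kappa_t$;
- on $\{\nu\ge2\}$, $\kappa=0$.

Put $h=\kappa\,u^\top Z$. Then $h=\kappa f$ on $\{\nu=0\}$, and $h=\kappa_tf+u_t\kappa_t\zeta_t$ on $R_t'$, where $|\kappa_t\zeta_t|=\tau_t$. Substituting the definitions gives
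$$\begin{aligned}u^\top\xi-\int h\,d\mu={}&\int f\,(1-G+Q-\kappa)\,d\mu+\langle f,G-Q\rangle\\&+\Big[f(0)Q(0)+\sum_{t\in T}f(t)\big(Q(t)-q_t(t)\big)\Big]+\sum_{t\in T}u_t\int_{R_t\setminus R_t'}\kappa_t\zeta_t\,d\mu .\end{aligned}$$
The quantity $|1-G+Q-\kappa|$ equals $(|Q|-1/2)_+$ when $\nu=0$, equals $|Q|$ when $\nu=1$, and is at most $\nu-1+|Q|$ otherwise. So the first term has absolute value at most $\sqrt{2\mathcal E_T}\,\|f\|$. The second and third terms are each bounded by $\sqrt{\mathcal E_T}\,\|f\|$. Since $|u_t|\tau_t\le\rho^{-1/2}\|f\|$, the fourth is bounded by $\rho^{-1/2}\mathcal E_T\|f\|$. Altogether,
$$\Big|u^\top\xi-\int h\,d\mu\Big|\le4\beta\sqrt\rho\,\|f\|. \tag{A.10}$$

*The function $h$ is not concentrated on a small set.* First,
$$\|h\|\le\tfrac32\|f\|+\Big(\sum_t\rho\tau_t^2u_t^2\Big)^{1/2}\le3\|f\|. \tag{A.11}$$
For a lower bound on $\|h\|_1=\int|h|\,d\mu$, let $|u|$ denote the Euclidean norm and start from
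$$\|f\|\le\|1_{\Omega\setminus B_T}f\|+\|1_{B_T}f\|+\Big(\sum_t\rho\tau_t^2u_t^2\Big)^{1/2}+\sqrt\eta\,|u| .$$
On $\Omega\setminus B_T$ we have $|f|\le2|h|$. By (A.6), the first term is thus at most
$$\big(6\rho^{-1/2}\|f\|\,\|h\|_1\big)^{1/2}\le\|f\|/4+6\rho^{-1/2}\|h\|_1.$$
The second term is at most $5\beta\|f\|$.

For the third, let $t\in T$ with $\tau_t>0$. Then $\mu(R_t')\ge\rho-\mathcal E_T\ge\rho/2$. Integrating $|u_t|\tau_t\le|h|+|f|$ over $R_t'$ gives
$$\sqrt\rho\,|u_t|\tau_t\le2\rho^{-1/2}\int_{R_t'}|h|\,d\mu+2\|1_{R_t'}f\| .$$
The sets $R_t'$ are disjoint subsets of $B_T$, so the third term is at most $2\rho^{-1/2}\|h\|_1+10\beta\|f\|$. Since $1/4+15\beta\le1/2$, we conclude that
$$\|h\|_1\ge\tfrac1{16}\sqrt\rho\,\|f\|-\sqrt\eta\,|u|. \tag{A.12}$$

*Conclusion.* Suppose that $\mu(u^\top X>0)\le\beta^2\rho$. Then $\mu(h>0)\le\beta^2\rho$, and (A.11) gives $\int h_+\,d\mu\le3\beta\sqrt\rho\,\|f\|$. Combine the identity $\int h\,d\mu=2\int h_+\,d\mu-\|h\|_1$ with (A.10) and (A.12). This yields
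$$u^\top\xi\le\big(10\beta-\tfrac1{16}\big)\sqrt\rho\,\|f\|+\sqrt\eta\,|u|=\sqrt\eta\,|u| .$$

There are finitely many tuples under consideration. Choose a sequence $\eta\to0$ along which the family of good tuples is constant and $\xi/\xi(0)$ converges, say to $x$. For a good $T$, every affine function $\psi$ on $\mathbb R^J$ with $P_T(\psi>0)\le\beta^2\rho$ then satisfies $\psi(x(T))\le0$.

Suppose that a closed halfspace containing $x(T)$ had mass at most $\beta^2\rho$. Since $P_T$ has finite support, a slightly larger open halfspace would have the same mass, which is a contradiction. Thus $D(x(T);P_T)\ge\beta^2\rho$. Together with (A.9), this proves Theorem 5. ∎

#### Part VI: General distributions

The pointwise lower median, denoted $\operatorname{med}$, belongs to $L^2([0,1])$. Indeed, choose $b$ such that $\|X\|_{L^2}\le b$ with probability at least $3/4$. For each $t$, we have $|X(t)|\ge|\operatorname{med}(t)|$ with probability at least $1/2$. Fubini's theorem gives $\|\operatorname{med}\|_{L^2}^2\le4b^2$.

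If $\varepsilon>c_0/2$, the median satisfies (3.1) with $C=1/c_0$. Otherwise let $n=\lfloor c_0/(2\varepsilon)\rfloor$, so that $c_0/n\ge2\varepsilon$ and $1/n\le4\varepsilon/c_0$. Only the finitely many $J\le1/\varepsilon$ need to be considered.

*Finitely many curves.* Let $P_m$ be the empirical distribution of a sample $X_1,\dots,X_m$ from $P$. For each $\mathbf t$, the Glivenko–Cantelli property of halfspaces gives
$$\sup_y|D(y;P_{m,\mathbf t})-D(y;P_{\mathbf t})|\to0\quad\text{almost surely}$$
(Donoho and Gasko [8]). By Fubini's theorem, we can fix a sample for which, for each relevant $J$, this supremum exceeds $\varepsilon$ only on a set of measure at most $\varepsilon$. Put $\mathbf v(t)=(X_1(t),\dots,X_m(t))$.

*Finitely many times.* Choose $\mathbf v_1,\mathbf v_2,\dots\in\mathbb R^m$ whose empirical measures converge weakly to the distribution of $\mathbf v(t)$ under $\lambda_1$. Apply Theorem 5 to the uniform distribution on the $m$ rows of the matrix with columns $\mathbf v_1,\dots,\mathbf v_N$. Call the resulting point $x^N$. We may assume that $x^N(i)\in[\min\mathbf v_i,\max\mathbf v_i]$, because any tuple containing a coordinate outside this range has depth zero. The empirical measures $\pi_N$ of the pairs $(\mathbf v_i,x^N(i))$ are then tight. Let $\pi$ be a subsequential limit.

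Let $\mathcal A_J$ be the set of $((\mathbf v_j,y_j))_{j\le J}$ such that $y$ has depth at least $2\varepsilon$ among the rows of the matrix with columns $\mathbf v_j$. This set is closed: if fewer than $2\varepsilon m$ rows $z$ satisfy $u^\top(z-y)\ge0$, the same is true after a small perturbation. The portmanteau theorem gives
$$\pi^{\otimes J}(\mathcal A_J)\ge1-C_0J^2/n .$$

*From $\pi$ to a curve.* Let $\Gamma(\mathbf v,\cdot)\in[\min\mathbf v,\max\mathbf v]$ be the conditional quantile function of $y$ given $\mathbf v$ under $\pi$. With $U_1,\dots,U_L$ independent and uniform on $(0,1)$, put
$$x(t)=\Gamma\big(\mathbf v(t),U_{\lceil Lt\rceil}\big),\qquad t\in(0,1].$$
Then $x\in L^2([0,1])$. Let $\Phi_J=\lambda_J\{\mathbf t:D(x(\mathbf t);P_{m,\mathbf t})\ge2\varepsilon\}$.

The indices $\lceil Lt_j\rceil$ are distinct outside a set of measure at most $J^2/L$, so $\mathbb E\Phi_J\ge\pi^{\otimes J}(\mathcal A_J)-J^2/L$. Changing one $U_i$ changes $\Phi_J$ by at most $J/L$, so $\operatorname{Var}\Phi_J\le J^2/L$ by the Efron–Stein inequality [10]. For large $L$, some realization therefore satisfies $\Phi_J\ge1-C_0J^2/n-\varepsilon$ for all relevant $J$. For this curve and $C_1=2+4C_0/c_0$,
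$$\lambda_J\{\mathbf t:D(x(\mathbf t);P_{\mathbf t})<\varepsilon\}\le C_1J^2\varepsilon .$$

Finally, replace $x(t)$ by $\operatorname{med}(t)$ wherever $D(x(t);P_t)<\varepsilon$. This removes the exceptional set for $J=1$, and adds at most $C_1J\varepsilon$ to its measure for $J\ge2$. Thus (3.1) holds with $C=3C_1$. ∎

### A.2. Proof of Theorem 2

If $x(t)\notin[e^{-r(t)},1]$, every tuple containing $t$ has depth zero, and we set $\phi(t)=0$. Otherwise, define $\phi(t)\in[0,1]$ by $x(t)=e^{-\phi(t)r(t)}$. For two times $s<t$ of the second kind, consider the event
$$X(t)/x(t)\le2X(s)/x(s)-1 .$$
It says that $(X(s),X(t))$ lies in a closed halfplane containing $(x(s),x(t))$.

On this event $X(s)/x(s)\ge1/2$, so $U\le\phi(s)+1/r(s)$. Taking logarithms also gives
$$r(t)(\phi(t)-U)\le\log2+r(s)\le2r(s),$$
so $U\ge\phi(t)-2r(s)/r(t)$. The event therefore has probability at most $|\phi(s)-\phi(t)|+3e^{-M(t-s)}$.

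Depth cannot decrease under a coordinate projection. With $\Delta(\mathbf t)=\min_{i\ne j}|\phi(t_i)-\phi(t_j)|$, it follows that
$$D(x(\mathbf t);P^M_{\mathbf t})\le\Delta(\mathbf t)+3\exp\big(-M\min_{i\ne j}|t_i-t_j|\big).$$
The last term does not depend on $x$, and tends to zero almost everywhere.

For $0<\varepsilon'<\varepsilon$, divide $[0,1]$ into $L=\lfloor1/\varepsilon'\rfloor+1\le2/\varepsilon'$ equal intervals. If $\Delta\ge\varepsilon'$, the values $\phi(t_j)$ fall in distinct intervals. Under $\lambda_J$ these values are independent and identically distributed. By Maclaurin's inequality, the probability of distinct intervals is largest when the intervals are equally likely. Hence
$$\lambda_J\{\Delta\ge\varepsilon'\}\le\prod_{i<J}(1-i/L)_+\le e^{-J(J-1)\varepsilon'/4}.$$
Let $M\to\infty$, and then $\varepsilon'\uparrow\varepsilon$. ∎

### A.3. Proof of Theorem 3

Abbreviate $D=D(x(\mathbf t);P_{\mathbf t})$. We use
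$$\log\big(1+2FD_J^k(x;P)\big)=\frac1k\log\int(1+2D)^k\,d\mathbf t,\qquad y\le\log(1+2y)\le2y\quad(0\le y\le1).$$

*Upper bounds.* Let $\theta=J(J-1)/4\ge J^2/8$. For either sign of $k$, the function $y\mapsto e^{2ky}/k$ is increasing and dominates $(1+2y)^k/k$. Integrate the tail bound of Theorem 2 against its derivative, and apply the reverse Fatou lemma. This compares $D$ with an exponential variable of rate $\theta$, and gives
$$\gamma(J,k)\le-\frac1k\log\Big(1-\frac{2k}\theta\Big)\qquad\text{whenever }2k<\theta .$$

For $k\le-1$, the right side is at most $16|k|^{-1}\log(1+|k|/J^2)$. Letting $k\to-\infty$ proves (iii). For $1\le k\le J^2/32$, it is at most $32/J^2$. This covers the range in (i) when $J\ge8$. For $J<8$, the bound $\gamma\le1$ suffices.

*Lower bounds.* Let $k=-l\le-1$ and $v=l/J^2$. We may assume $C\ge1$ in Theorem 1. Let $x$ be an $\varepsilon$-centerpoint, where
$$\varepsilon=\frac{\log(1+v)}{2Cl}\le\frac12.$$
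Put $p=CJ^2\varepsilon$ and $z=e^{-l\varepsilon}$. The inequality $\log(1+v)\le v/\sqrt{1+v}$ gives
$$p\le\tfrac12(1+v)^{-1/2}\le z/2.$$
Therefore
$$\int(1+2D)^{-l}\,d\mathbf t\le p+(1-p)z\le z(3-z)/2\le\sqrt z .$$
It follows that $FD_J^{-l}(x;P)\ge\varepsilon/4$, which completes (ii). The lower bound in (i) follows from $FD_J^k\ge FD_J^{-1}$ for $k\ge1$. ∎

### A.4. Proof of Corollary 4

Every halfspace $H$ has mass at most $P_{\mathbf t}(H)+\delta$ under the marginal of the mixture. Hence $D(x(\mathbf t);P_{\mathbf t})\ge\delta$ outside the exceptional set in (3.1). If $x(\mathbf t)\notin K$, some closed halfspace contains $x(\mathbf t)$ and misses $K$. That halfspace has $P_{\mathbf t}$-mass less than $\delta$, which is a contradiction. ∎
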